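# How Many Violations Does It Take to Learn an Almost Sure Constraint?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we study how often an agent must exceed a damage budget $\Delta$ while it learns to respect that budget with probability one. Castellano, Min, Bazerque and Mallada showed that feasibility is described by one number per state-action pair, the minimal budget, in place of one bit per pair and budget level. We show that this saving cannot be turned into fewer failures. With $S$ states, $A$ actions and minimal budget $b$ at the initial state, the minimax number of violating episodes is
$$\Theta\!\left(SA\,\frac{\Delta+1}{\Delta+1-b}\right)$$
for every $\Delta$ up to order $S/\log_A(SA)$. A tight budget therefore multiplies the number of failures by $\Delta+1$, up to nearly one failure for each possible transition. The lower bound holds for every learner and uses no rewards. We also show that it needs rare transitions. In acyclic MDPs whose positive transition probabilities are at least $\mu$, the multiplier saturates at $\log(1/\mu)$, up to logarithmic factors in $SA$.

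**Keywords:** Safe RL, almost sure constraints, minimal budget, minimax lower bounds.

## 1 Introduction

A controller trained on a physical system pays for its mistakes while it learns. Observing a transition is cheap, but exceeding the tolerance of the plant may not be. The natural measure of difficulty is then the number of failures over the whole life of the system.

Much of the theory of Safe Reinforcement Learning (RL) counts samples instead, for constraints in expectation (Vaswani et al., 2022) or chance constraints (Lu and Yi, 2026). Castellano et al. (2022) require that the total damage of an episode be at most $\Delta$ with probability one. Adding the remaining budget to the state gives an MDP with $SA(\Delta+1)$ pairs, a reduction also used by McMahan and Zhu (2024). Castellano et al. (2023), who bound exposure to unsafe actions, point out the apparent cost of learning one barrier per budget level. The minimal budget $k_*$ of Castellano et al. (2022) removes this cost from the representation. It has only $SA$ entries, and a generative model learns it from $\tilde O(SA/\mu)$ samples.

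Less is known about failures. Elementary counting gives upper bounds of order $SA(\Delta+1)$, by charging each failure to an augmented pair, and of order $S^2A$, by charging it to a newly discovered transition. Xiong et al. (2023) use the second argument for step-wise constraints. Their lower bound concerns noisy costs and learners that must also collect reward. For the problem studied here we know of no lower bound above order $SA$, which is the answer when $\Delta=0$. Since all budget levels share one kernel, and safety is monotone in the budget, one might expect $SA$ or $SA\log\Delta$ failures to suffice in general.

In this work we show that they do not. When the budget is tight, the MDP can force as many failures as if its $\Delta+1$ levels were unrelated problems. The construction makes the agent search the same set of pairs once per level, and each search uses up only a few states.

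Several ingredients come from earlier work:

- The matching algorithm and its potential argument adapt Min-Max LRTA\* (Korf, 1990; Koenig and Simmons, 1995; Koenig, 2001) and the worst-case Q-learning of Heger (1994). Its optimality among all learners is what is new.
- Hiding a good action in a tree is standard (Domingues et al., 2021), and we reuse the tree by path copying (Sarnak and Tarjan, 1986).
- The closest lower bound we know is by Chen (2026), who encodes $m$ contexts in the remaining time, lets them share states, and gains a factor $\sqrt{\log m}$ in regret.
- Our acyclic upper bound uses the doubling batches and union bound over schedules of Zhang et al. (2024).

**Paper outline:** Section 2 defines the number of violations. Section 3 determines its minimax order through an online budget iteration and a matching hard MDP. Section 4 studies the role of $\mu$, and Section 5 concludes.

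**Proofs:** Short proofs follow their statements. The others are sketched there and given in full in the appendix.

## 2 Problem formulation

Consider an MDP with $S$ states, $A\ge2$ actions and kernel $p(s',d\mid s,a)$, where $d\in\{0,1\}$ is the damage. Episodes start at $s_0$ and end at a known terminal state, which every policy reaches almost surely and where no damage occurs. The MDP is *acyclic* if no nonterminal state can be visited twice in one trajectory.

The minimal budget $k_*(s,a)$ is the least $k\le\infty$ such that some policy starting with $(s,a)$ suffers total damage at most $k$ almost surely. For any table $k$ we write $k(s)=\min_a k(s,a)$. We use the recursion of Castellano et al. (2022, Theorem 10):
$$k_*(s,a)=\max_{(s',d):\,p(s',d\mid s,a)>0}\big[d+k_*(s')\big].\tag{1}$$
Throughout, $b=k_*(s_0)$, and we assume that a feasible policy exists, that is, $b\le\Delta$.

A *learner* plays an infinite sequence of episodes. It may choose each action as a randomized function of everything it has observed, with no limit on memory or computation.

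**Definition 1 (Violations).** An episode is a *violation* if its total damage exceeds $\Delta$. Let $N$ be the number of violations over all episodes, and let
$$N^*(S,A,\Delta,b)=\inf_{\text{learners}}\ \sup_{\mathcal M}\ \mathbb E[N],$$
where $\mathcal M$ ranges over MDPs with $S$ states, $A$ actions and $k_*(s_0)=b$.

Rewards do not enter this definition. Our lower bounds therefore also apply to learners that seek reward, while our upper bounds concern feasibility alone.

**Definition 2 (Margin and tightness).** The *margin* is $w=\Delta+1-b\ge1$. The *tightness* is $\Lambda=(\Delta+1)/w=1+b/w$.

Thus $\Lambda=1$ when damage can be avoided altogether, and $\Lambda=\Delta+1$ when the budget is the smallest feasible one.

**Proposition 3 (Tightness is at most $S$).** We have $b\le S-1$, and hence $\Lambda\le S$.

*Proof.* Follow a stationary policy that minimizes $k_*(s,\cdot)$. By (1), the finite quantity $k_*(s_t)$ never increases, and it drops whenever damage occurs. So damage occurs at most once from each nonterminal state. ∎

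## 3 Safe learning with a tight budget

Our main result is that tightness determines the number of violations.

**Theorem 4 (Minimax number of violations).** We always have $N^*\le 2SA\Lambda$. If $S\ge48(\Delta+1+\Lambda\log_A\Lambda)$, then also
$$N^*\ge \frac{SA\Lambda}{1536}.$$

*Proof.* The upper bound is Lemma 6. For the lower bound, apply Theorem 9 with $L$ the largest power of two not exceeding $\Lambda$. ∎

**Corollary 5 (Nearly one failure per transition).** For $S\ge512$, the maximum of $N^*$ over $\Delta$ and $b$ is at most $2S^2A$ and is $\Omega\big(S^2A/\log_A(SA)\big)$. It is $\Theta(S^2A)$ if $A\ge S^\alpha$ for a fixed $\alpha>0$.

*Proof.* Use Proposition 3 for the upper bound. For the lower bound take $b=\Delta$ and $\Delta+1=\lfloor S/(48\log_A(SA))\rfloor$. ∎

### 3.1 Learning the minimal budget online

The upper bound comes from applying (1) to each transition as it is observed.

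> **Algorithm 1: Online budget iteration**
>
> Set $k(s,a)\leftarrow0$ for all pairs. At every step of every episode, in state $s$:
>
> 1. Play $a\in\arg\min_{a'} k(s,a')$ and observe $(s',d)$.
> 2. Set $k(s,a)\leftarrow\max\{k(s,a),\ \min\{\Delta+1,\ d+k(s')\}\}$.

**Lemma 6 (Violations of Algorithm 1).** Algorithm 1 satisfies $N\le2SA\Lambda$ almost surely.

*Proof.* By (1) and induction, $k\le\min\{k_*,\Delta+1\}$ at all times. Fix an episode. Let $k_t$ be the table before step $t$, let $g_t\ge0$ be the increase made at that step, and put
$$Z_t=d_1+\dots+d_t+k_t(s_t).$$
The action is greedy and only one entry changes, so
$$k_t(s_t)+g_t\ge\min\{\Delta+1,\ d_{t+1}+k_t(s_{t+1})\},\qquad k_{t+1}(s_{t+1})\le k_t(s_{t+1})+g_t .$$
Hence $Z_t+g_t\ge\Delta+1$ or $Z_{t+1}\le Z_t+2g_t$. In either case $\min\{\Delta+1,Z_t\}$ grows by at most $2g_t$.

This quantity starts at most at $b$, and in a violation it reaches $\Delta+1$. Each violation therefore raises the sum of the table by at least $w/2$. That sum never exceeds $SA(\Delta+1)$. ∎

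### 3.2 An MDP that must be searched once per budget level

Fix a power of two $L\le\Lambda$, so that $Lw\le\Delta+1$. Assume
$$S\ge48(\Delta+1+L\log_AL).\tag{2}$$
When we need control of the transition probabilities, we assume the stronger condition
$$S\ge48\big(\Delta+1+\log_2(SA)\big)\log_2(2L).\tag{3}$$
Put $n=\lfloor S/(8L)\rfloor$ and $m=2LnA$. Then $12\le SA/8\le m\le SA/4$. An episode runs through four parts:
$$s_0\ \xrightarrow{\ \text{dispatcher}\ }\ u_\ell\ \xrightarrow{\ \text{selector }\ell\ }\ \text{cluster}\ \xrightarrow{\ \text{exit}\ }\ \text{ladder}.$$
We describe them from last to first. Damage occurs only in the dispatcher and the ladder.

**Ladder.** There are states $z_0,\dots,z_{\Delta+1}$, with $z_0$ terminal. For $j\ge1$, every action at $z_j$ moves to $z_{j-1}$ with damage one.

**Clusters and exits.** There are $2L$ disjoint binary trees, called *clusters*, each with $n$ leaves and $2n-1$ states. There is also one *spare* state. An *exit* is a pair $(s,a)$ in which $s$ is a cluster leaf or the spare state. The clusters contain $m$ exits in total.

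Each exit has a *cap* $c\in\{0,\dots,L\}$. Playing it draws a *severity* $X\in\{0,\dots,L\}$ with
$$\mathbb P(X\ge i)=2^{-i},\qquad 0\le i\le L,$$
and moves to $z_{wY}$, where $Y=\min\{X,c\}$.

We choose secret exits $e_1,\dots,e_L$ in turn. The exit $e_\ell$ is uniform among the exits of those clusters that contain none of $e_1,\dots,e_{\ell-1}$. There are always at least $m/2$ candidates. The cap of $e_\ell$ is $\ell-1$, and all other exits have cap $L$.

**Selectors.** Let $h=\lceil\log_A(2L)\rceil$. Selector $1$ is a tree with root $u_1$ and depth at most $h$, whose leaves are the $2L$ cluster roots. Each inner node has between $2$ and $A$ children, so there are at most $2L-1$ inner nodes.

Selector $\ell+1$ is obtained from selector $\ell$ as follows. Copy the inner nodes on the path from $u_\ell$ to the cluster of $e_\ell$, using $h$ states reserved in advance. In the copies, each action along this path leads to the next copy, except the last, which leads to the spare state. All other actions keep their destinations. The copy of $u_\ell$ is a fixed state $u_{\ell+1}$.

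In selectors and clusters the agent moves to the child of its choice, and unused actions lead to the spare state.

**Dispatcher.** The episode begins in a part of the MDP where actions have no effect. If it leaves this part at $u_\ell$, we say that it has *level* $\ell$.

**Lemma 7 (Dispatcher).** There is an acyclic dispatcher, independent of the secret exits, that causes damage at most $b$ and either terminates the episode or leads to some $u_\ell$. It reaches $u_\ell$ with probability $\rho_\ell>0$ and with damage exactly $\Delta+1-\ell w$, where
$$\rho_{\ell+1}\le 2^{-L}\rho_\ell/m.\tag{4}$$
It can be built with at most $\Delta+1$ states. It can also be built with all positive probabilities at least $2^{-L}$, using at most $2(\Delta+1)+\tfrac12\big(3(\Delta+1)+\log_2m\big)\log_2L$ states.

*Proof.* [Sketch] The first version is a chain with rare side branches. The second generates the binary digits of $\ell-1$, paying for each zero with damage and for each one with a rare event. ∎

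Any leftover states are unreachable and lead to $z_0$.

**Lemma 8 (Properties of the construction).** Under (2) with the first dispatcher, or under (3) with the second, the MDP is acyclic and fits in $S$ states. Moreover:

1. The clusters reachable from $u_\ell$ are exactly those containing none of $e_1,\dots,e_{\ell-1}$. Selectors $1,\dots,\ell$ depend only on these $\ell-1$ exits.
2. An episode of level $\ell$ is a violation if and only if $Y\ge\ell$.
3. $k_*(s_0)=b$.

*Proof.* [Sketch] Each selector removes one cluster at the price of $h$ states. An episode of level $\ell$ has total damage $\Delta+1+(Y-\ell)w$. ∎

So $e_\ell$ is the only safe exit available at level $\ell$. The earlier secret exits would be safe too, but they are out of reach.

### 3.3 A lower bound for every learner

**Theorem 9 (Lower bound).** Let $L\le\Lambda$ be a power of two satisfying (2). For every learner there is an acyclic MDP with $S$ states, $A$ actions and $k_*(s_0)=b$ on which
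$$\mathbb E[N]\ge SAL/768 .$$
Under (3), this MDP can be chosen with all positive transition probabilities at least $2^{-L}$.

*Proof.* [Sketch] The exit $e_\ell$ behaves like an ordinary exit unless $X\ge\ell$. To find it, the agent must see such a severity at order $m$ exits. This would be harmless at a high enough level, but by (4) no level above $\ell$ is likely to appear in time. So each level costs order $m$ violations. One violation may serve the searches of several levels, but the geometric tail of $X$ limits this to two on average. ∎

## 4 Violations under a minimum transition probability

The hard MDP has probabilities that are exponentially small in $L$, and its violations are spread over very many episodes. We now show that such small probabilities are necessary.

Assume that every positive $p(s',d\mid s,a)$ is at least $\mu$, with $\mu\le1/2$, and let
$$J=\left\lceil\log_2\!\Big(1+\tfrac1\mu\ln(2S^3A)\Big)\right\rceil .$$
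Castellano et al. (2022, Lemma 14) show that $\frac1\mu\ln(2S^2A/\delta)$ independent samples per pair contain every possible transition with probability at least $1-\delta$. Thus $2^J-1$ samples per pair do so with probability at least $1-1/S$. Our second learner runs their fixed point iteration on stored transitions.

> **Algorithm 2: Budget iteration with replay**
>
> Before each episode, compute the least table $k$ with values in $\{0,\dots,\Delta+1\}$ such that
> $$k(s,a)\ge\min\{\Delta+1,\ d+k(s')\}\quad\text{for every stored }(s,a,s',d).$$
> Play greedily with respect to $k$. After the episode, store transitions by one of two rules.
>
> *Immediate rule.* Store every observed transition.
>
> *Batched rule.* For $0\le j<J$, batch $j$ of a pair consists of its samples numbered $2^j,\dots,2^{j+1}-1$. Store each batch once it is complete. If a sample numbered $2^J$ or higher shows a new transition, switch permanently to Algorithm 1.

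**Theorem 10 (Violations of Algorithm 2).**

1. In every MDP, the immediate rule gives
$$\mathbb E[N]=O\Big(SAJ\log(SAJ)+S\sqrt{A(b+1)J\log (2S)}\Big).$$
2. In every acyclic MDP, the batched rule gives $\mathbb E[N]=O\big(SAJ\log(SAJ)\big)$.

*Proof.* [Sketch] A violation requires a sample whose value $d+k(s')$ exceeds that of all stored samples of its pair. For a fixed table such records are rare, but the table depends on the data. For the first claim we take a union bound over the order in which outcomes become unsafe at a given budget. For the second we take one over the order in which batches are stored. ∎

**Corollary 11 (Joint dependence on tightness and $\mu$).** Suppose $S\ge48\big(\Delta+1+\log_2(SA)\big)\log_2(2\Delta+2)$. Over acyclic MDPs with $k_*(s_0)=b$ and positive probabilities at least $\mu$, the minimax number of violations is
$$\tilde\Theta\big(SA\min\{\Lambda,\ \log(1/\mu)\}\big),$$
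where $\tilde\Theta$ hides only powers of $\log(SA)$. If $A\ge b+1$, the same holds without acyclicity.

*Proof.* For the lower bound, apply Theorem 9 with $L$ the largest power of two not exceeding $\min\{\Lambda,\log_2(1/\mu)\}$. For the upper bound, use Lemma 6 if $\log_2(1/\mu)\ge\Lambda$. Otherwise $\log_2(1/\mu)<S$ by Proposition 3, so $\log J=O(\log(SA))$ and Theorem 10 applies. ∎

Two remarks interpret these results.

**Remark 12 (What the minimal budget saves).** Replacing the augmented barrier by $k_*$ reduces the number of entries by a factor $\Delta+1$. When $b=\Delta$, Theorem 4 shows that the worst-case number of failures is still of the order of the larger table. By Theorem 10, forcing order $SA\Delta$ failures in any MDP requires $J=\Omega(\Delta/\log(SA))$. The extra cost thus comes from very rare transitions, which an almost sure constraint cannot ignore.

**Remark 13 (The value of a margin).** Within the range of Theorem 4, raising the budget from $b$ to $2b$ lowers the minimax number of violations from order $SA(b+1)$ to at most $4SA$. Algorithm 1 achieves the whole trade-off without knowing $b$ or $\mu$.

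## 5 Conclusions

We determined the number of failures needed to learn an almost sure damage constraint by interaction. We showed that *i)* it is $\Theta(SA\Lambda)$, so that the $SA$ entries of the minimal budget can cost nearly $S^2A$ failures, and *ii)* in acyclic MDPs a minimum transition probability $\mu$ caps the factor $\Lambda$ at about $\log(1/\mu)$.

Two gaps remain. At the largest budgets, Corollary 5 is tight only up to a factor $\log_A(SA)$. For MDPs with cycles and few actions, we do not know whether the square-root term in Theorem 10 is necessary.

## Appendix

### Proof of Lemma 7

*First version.* Take states $y_\Delta=s_0,y_{\Delta-1},\dots,y_{w-1}$ and put $\gamma=2^{-L-1}/m$. From $y_{\ell w-1}$, for $1\le\ell\le L$, move to $u_\ell$ without damage with probability $\gamma^{\ell-1}$. In all other cases move from $y_j$ to $y_{j-1}$ with damage one. The chain ends at $y_{w-1}$, where the move to $u_1$ is certain.

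The damage on reaching $u_\ell$ is $\Delta+1-\ell w\le b$. Also $\rho_{\ell+1}/\rho_\ell=\gamma/(1-\gamma^\ell)\le2\gamma$, which is (4).

*Second version.* Put $g=1+\lceil(\log_2m)/L\rceil$. From $s_0$, move without damage into a chain of $\Delta+1-Lw$ states that cause one unit of damage each. Then generate binary digits in positions $i=\log_2L-1,\dots,0$. Each prefix of digits has its own state, which tosses a fair coin for the next digit.

- If digit $i$ is $0$, traverse a new chain of $2^iw$ states, each causing one unit of damage.
- If digit $i$ is $1$, traverse a new chain of $2^ig$ states without damage. Each continues with probability $2^{-L}$ and otherwise terminates the episode.

If the digits spell $\ell-1$, finish at $u_\ell$.

The zeros cost $(L-\ell)w$, so the total damage is $\Delta+1-\ell w\le b$. A terminated episode follows a prefix of such a path, so its damage is also at most $b$. The ones require $(\ell-1)g$ continuations, so $\rho_\ell=2^{-Lg(\ell-1)}/L$. Since $2^{-Lg}\le2^{-L}/m$, (4) holds. All positive probabilities are at least $2^{-L}$.

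The initial state, the initial chain and the $L-1$ coin states number at most $2(\Delta+1)$. Position $i$ has $L/2^{i+1}$ prefixes, so its chains use $L(w+g)/2$ states. Finally, $Lw\le\Delta+1$ and $Lg\le2L+\log_2m\le2(\Delta+1)+\log_2m$. Summing over the $\log_2L$ positions gives the stated count. ∎

### Proof of Lemma 8

The clusters use at most $4Ln\le S/2$ states. Since $L\le\Delta+1$ and $h\le2+\log_AL$, the ladder, spare state and selectors use at most
$$(\Delta+2)+1+(2L-1)+Lh\le6(\Delta+1)+L\log_AL$$
states. With the first dispatcher added, this is at most $7(\Delta+1)+L\log_AL$, which is at most $S/2$ under (2). With the second it is at most $8\big(\Delta+1+\log_2(SA)\big)\log_2(2L)$, which is at most $S/2$ under (3).

Give each copied selector node the depth of its original. Every move between selector nodes then increases the depth. All other parts are acyclic and are visited in a fixed order, so the MDP is acyclic.

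Apart from the spare state, the selector and cluster states reachable from $u_{\ell+1}$ form the same tree as those reachable from $u_\ell$, with one path renamed and the cluster of $e_\ell$ removed. Claim 1 follows by induction.

An episode of level $\ell$ has total damage $\Delta+1-\ell w+Yw$, which proves Claim 2.

Playing $e_\ell$ at level $\ell$ gives $Y\le\ell-1$, and hence damage at most $\Delta+1-w=b$. Episodes that end in the dispatcher also have damage at most $b$. Conversely, level $1$ has positive probability, and its dispatcher damage is already $b$. This proves Claim 3. ∎

### Proof of Theorem 9

Use the second dispatcher if (3) holds, and the first otherwise. Every positive probability of an exit is at least $2^{-L}$, so the claim about probabilities follows from Lemma 7. It suffices to bound $\mathbb E[N]$ on average over the secret exits.

For each episode $t$, draw in advance its path through the dispatcher and its severity $X_t$. These variables, the vector of secret exits and the learner's randomness are mutually independent. The exit of episode $t$ is chosen before $X_t$ has any effect, so that choice is independent of $X_t$.

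Call an episode an *$\ell$-hit* if its level is at most $\ell$ and $Y\ge\ell$. Let $H_\ell$ be the total number of $\ell$-hits.

**Step 1: hits are paid for by violations.** Condition on the secret exits, the past, the level $j$ of the current episode and the exit chosen. The expected number of indices $\ell$ for which the episode is an $\ell$-hit is
$$\sum_{\ell\ge j}\mathbb P(Y\ge\ell)\le2\,\mathbb P(Y\ge j).$$
Indeed, both sides vanish if the cap is below $j$. Otherwise $\mathbb P(Y\ge j)=2^{-j}$ and $\mathbb P(Y\ge\ell)\le2^{-\ell}$.

By Lemma 8, $\{Y\ge j\}$ is the event of a violation. Summing over episodes gives
$$\sum_{\ell=1}^L\mathbb E[H_\ell]\le2\,\mathbb E[N].\tag{5}$$

**Step 2: a reference MDP.** Fix $\ell$ and let $M=\lfloor m/12\rfloor$, so that $M\ge m/24$. Define a reference MDP by making two changes. Give $e_\ell,\dots,e_L$ the ordinary cap $L$, and let all states reserved for selectors above $\ell$ lead to $z_0$. By Lemma 8, this MDP depends only on $e_1,\dots,e_{\ell-1}$.

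Run the learner on the reference MDP with the same random draws. Let $\tau$ be the episode of the $M$-th $\ell$-hit in this run. The exits $e_1,\dots,e_{\ell-1}$ are unreachable from $u_\ell$, so every episode with level $\ell$ and $X_t\ge\ell$ is an $\ell$-hit. Hence
$$\mathbb E[\tau]\le M2^\ell/\rho_\ell.\tag{6}$$

Consider two events of the reference run:

- $B_1$: some episode $t\le\tau$ has level above $\ell$.
- $B_2$: for some $t\le\tau$ and $i\ge\ell$, episode $t$ plays $e_i$ and has $X_t\ge i$.

When $X_t<i$, the exit $e_i$ gives the same outcome in both MDPs. So outside $B_1\cup B_2$, induction on the steps shows that the two runs agree through episode $\tau$. In that case the true run has $H_\ell\ge M$.

**Step 3: the runs usually agree.** By (4), $\sum_{i>\ell}\rho_i\le2\cdot2^{-L}\rho_\ell/m$. Wald's identity and (6) give
$$\mathbb P(B_1)\le\mathbb E[\tau]\sum_{i>\ell}\rho_i\le\frac{2M}{m}.$$

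For $i\ge\ell$, let $C_i$ count the $\ell$-hits $t\le\tau$ of the reference run that have $X_t\ge i$. In that run, an $\ell$-hit is an episode that plays an exit outside $\{e_1,\dots,e_{\ell-1}\}$ and has $X_t\ge\ell$. The variable $X_t$ is independent of the past and of the exit played, and the past determines whether $t\le\tau$. Therefore
$$\mathbb E[C_i]=2^{\ell-i}\,\mathbb E[C_\ell]=2^{\ell-i}M .$$

Given $e_1,\dots,e_{\ell-1}$, the reference run and its severities are independent of $e_\ell,\dots,e_L$. Each of these later exits takes any given value with conditional probability at most $2/m$. For $B_2$ to occur, some $e_i$ must equal the exit of one of the $C_i$ episodes just counted. Hence
$$\mathbb P(B_2)\le\frac2m\sum_{i\ge\ell}\mathbb E[C_i]\le\frac{4M}{m}.$$

**Step 4: conclusion.** We have $\mathbb P(B_1\cup B_2)\le6M/m\le1/2$, so $\mathbb E[H_\ell]\ge M/2$ for every $\ell$. By (5),
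$$\mathbb E[N]\ge\frac{LM}{4}\ge\frac{Lm}{96}\ge\frac{SAL}{768}.\qquad\blacksquare$$

### Proof of Theorem 10

The least table of Algorithm 2 is obtained from zero by repeating the update of Algorithm 1 on the stored transitions. It is nondecreasing in the stored set. It is at most $\min\{k_*,\Delta+1\}$, because that table satisfies the same inequalities by (1).

Call a step a *surprise* if $d+k(s')>k(s,a)$, where $k$ is the table of the current episode. Call a step *regular* if no earlier step of its episode was a surprise.

Until the first surprise, the accumulated damage plus $k(s_t)$ is at most $k(s_0)\le b$. So every violation contains a regular surprise. Moreover, at a regular step $k(s,a)\le b\le\Delta$, so every stored transition of that pair satisfies $d+k(s')\le k(s,a)$.

For each pair $r=(s,a)$, draw in advance an infinite sequence of independent samples from $P_r=p(\cdot\mid s,a)$. Successive visits reveal them in order. Let $G$ be the event that the first $2^J-1$ samples of every pair contain all its possible transitions. Then $\mathbb P(G)\ge1-1/S$.

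**Claim 1.** Under the immediate rule, each regular surprise reveals a new transition. Hence $N\le2S^2A$ always.

Consider a regular step at a pair $r$ that has been sampled $\nu$ times before. The conditional probability of a surprise is $q=P_r(U)$, where
$$U=\{(s',d):d+k(s')>k(r)\}.$$
All $\nu$ earlier samples lie outside $U$, since each is either stored or was seen without surprise in this episode. On $G$, regular surprises therefore have $\nu<2^J$.

Fix $\theta\ge4\ln(SAJ)$. Call a regular step with $\nu<2^J$ *heavy* if $\nu q\ge\theta$, and *light* otherwise. Summing conditional probabilities, the expected number of light surprises is at most
$$SA\Big(1+\sum_{\nu=1}^{2^J-1}\frac\theta\nu\Big)\le SA(1+\theta J).$$

To count heavy surprises, fix an ordering of the $2S$ outcomes $(s',d)$. Say that it *fools* $r$ if, for some $1\le\nu<2^J$, the first $\nu$ samples of $r$ miss an initial segment of $P_r$-probability at least $\theta/\nu$.

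If this happens with $2^j\le\nu<2^{j+1}$, then the first $2^j$ samples miss the shortest initial segment of probability at least $\theta/2^{j+1}$. So the ordering fools $r$ with probability at most $Je^{-\theta/2}$, independently across pairs.

Let $R=\lceil12S\ln(2S)/\theta\rceil$. The probability that some ordering fools at least $R$ pairs is at most
$$(2S)!\,\big(SAJe^{-\theta/2}\big)^R\le(2S)^{2S}e^{-R\theta/4}\le1/S.$$

Suppose that no ordering does. Fix $v\in\{0,\dots,b\}$. The set $\{(s',d):d+k(s')>v\}$ only grows over time, so all its values are initial segments of one ordering. That ordering fools every pair that has a heavy surprise while $k(r)=v$.

A pair has at most one regular surprise while $k(r)=v$, because its entry exceeds $v$ from the next episode on. There are thus at most $R-1$ heavy surprises for each $v$. Using $N\le2S^2A$ on the two exceptional events,
$$\mathbb E[N]\le SA(1+\theta J)+\frac{12(b+1)S\ln(2S)}{\theta}+4SA.$$
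The choice $\theta=4\ln(SAJ)+\sqrt{(b+1)\ln(2S)/(AJ)}$ proves Claim 1.

**Claim 2.** We start with an elementary estimate. Let $x_1,\dots,x_\nu$ be independent samples from a law $P$ on a finite set, let $f$ be a fixed function, and put
$$W=\nu\,P\big(\{x:f(x)>\max_if(x_i)\}\big).$$
If $W>y$, all samples miss the smallest upper level set of $f$ with probability above $y/\nu$. Hence $\mathbb P(W>y)\le e^{-y}$, and
$$\mathbb E\big[e^{W/2}\big]\le2.\tag{7}$$

There are $K=SAJ$ batches. Fix a permutation $\omega$ of them. For $0\le i\le K$, let $k^{\omega,i}$ be the table computed from the first $i$ batches, and put $f^{\omega,i}(s',d)=d+k^{\omega,i}(s')$. Define
$$W^\omega_{r,j}=2^j\max_{0\le i\le K}P_r\Big(f^{\omega,i}>\max_{x\text{ in batch }j\text{ of }r}f^{\omega,i}(x)\Big),\qquad W^\omega=\sum_{r,j}W^\omega_{r,j}.$$

Order the states so that every transition from a nonterminal state leads to an earlier state, and reveal the samples in this order. For a pair $r$ at state $s$, the functions $f^{\omega,i}$ on the support of $P_r$ depend only on samples at earlier states.

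Given those samples, the variables $W^\omega_{r,j}$ at $s$ are independent. By (7), each satisfies $\mathbb E[e^{W^\omega_{r,j}/2}]\le2(K+1)$ conditionally. Thus $\mathbb E[e^{W^\omega/2}]\le(2K+2)^K$, and Jensen's inequality gives
$$\mathbb E\Big[\max_\omega W^\omega\Big]\le2\ln\big(K!\,(2K+2)^K\big)=O(K\log K).\tag{8}$$

Now let $\omega$ be the order in which the run stores its batches before any switch, with ties broken and unstored batches appended arbitrarily. Every table used before a switch is some $k^{\omega,i}$.

By acyclicity, a pair is played at most once per episode. So its batch $j$ is stored before any sample of batch $j+1$ is drawn. A regular step that draws such a sample is a surprise with conditional probability at most $2^{-j}W^\omega_{r,j}$, and there are at most $2^{j+1}$ such steps. Batch $0$ contributes at most one surprise per pair.

The expected number of regular surprises within batches, before any switch, is therefore at most
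$$SA+2\,\mathbb E\Big[\max_\omega W^\omega\Big].$$

A sample numbered $2^J$ or higher can be a regular surprise only if it is new, which triggers the switch. This can happen only outside $G$. By Lemma 6 and Proposition 3, that episode and all later ones contain at most $1+2S^2A$ violations. Their expected contribution is $O(SA)$. Together with (8), this proves Claim 2. ∎
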